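# Backward error analysis in energy norms for bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The backward error of an approximate solution of a bound-constrained problem is the smallest weighted sum of the norms of perturbations, of the gradient and of the two bounds, that make this point critical. For monotone norms, Gratton, Mouffe and Toint reduced its computation to a search among at most $2^n$ perturbations, and left energy norms open. It is shown that $(n/2+1)^2$ perturbations suffice if the gradient is measured in a weighted $\ell_s$-norm and the bounds in submodular norms, a class containing the energy norms of Stieltjes matrices. The case where the bounds are measured in an energy norm and the gradient in its dual is considered next. For every Stieltjes matrix, a perturbation whose size is within a factor $4.2$ of the backward error is computed in polynomial time. Unless P = NP, this factor cannot be brought arbitrarily close to one, and no constant factor is achievable for general positive definite matrices.

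**Keywords:** bound constraints, stopping criterion, backward error, energy norm, Stieltjes matrix, submodularity.

## 1 Introduction

An optimization problem obtained by discretizing an obstacle or contact problem is only known up to the discretization error. There is little reason to continue iterating once the current point solves exactly some problem within that error of the given one. This requires measuring perturbations in the norms in which the error is known. For finite elements, these are typically an energy norm for functions and its dual for residuals.

Backward error tests are classical for linear systems (see Rigal and Gaches [16], and Arioli, Loghin and Wathen [2] for finite-element norms). For obstacle problems, a posteriori estimates control the distance to the solution in energy (see Repin and Valdman [15]), which is a different question. The backward error for bound-constrained optimization was studied by Gratton, Mouffe and Toint [8]. Their main result, Theorem 2.1 of [8], shows that for monotone norms it is attained on an explicit set of at most $2^n$ perturbations. For the weighted sum of three norms, which is the measure considered here, they solve the remaining combinatorial problem when all three are the $\ell_1$-norm. They also show that their theorem fails for an energy norm, and propose nonmonotone norms as a subject for further work. We are not aware of later progress on either the combinatorial problem or energy norms.

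This paper addresses both. We first replace the exponential set by one of quadratic size, for a class of norms containing the $\ell_s$-norms ($1\le s<\infty$) and, for the bounds, discrete Sobolev norms and Stieltjes energy norms. The tool is the lattice theory of Topkis [17], which Atamtürk and Gómez [3] and Han, Gómez and Pang [10] have used for problems with indicator variables. We then measure the bounds in a Stieltjes energy norm and the gradient in its dual. In that setting, the projected gradient may overestimate the backward error by an arbitrarily large factor. We give a polynomial algorithm that is accurate within an absolute constant, whatever the dimension and the conditioning.

Section 2 states the problem and derives the set of quadratic size. Section 3 treats the dual energy norm. Section 4 shows the limits of what can be computed in that norm, and Section 5 concludes.

## 2 Backward error analysis

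### 2.1 The backward error problem and its norms

Consider minimizing $f(x)$ subject to $l\le x\le u$, where $l\le u$ in $\mathbb R^n$. Fix a point $\tilde x$, feasible or not, and put
$$g=\nabla f(\tilde x),\qquad p=\tilde x-l,\qquad q=u-\tilde x.$$
As in [8], $\mathcal D$ is the set of $\Delta=(\Delta g,\Delta l,\Delta u)$ for which $\tilde x$ is a feasible first-order critical point of $f(x)+\Delta g^Tx$ on the box $[l+\Delta l,u+\Delta u]$. If we define
$$\mathcal R(g,d)=\{(h,v)\mid v\le d,\ \text{ and } g_j+h_j\le0 \text{ whenever } v_j<d_j\},$$
then
$$\Delta\in\mathcal D\iff(\Delta g,\Delta l)\in\mathcal R(g,p)\ \text{ and }\ (-\Delta g,-\Delta u)\in\mathcal R(-g,q).\tag{1}$$
The set $\mathcal D$ is closed and nonempty. Given three norms and three positive weights, the *backward error* ($\chi_{ws}$ in [8]) is
$$\chi=\min_{\Delta\in\mathcal D}J(\Delta),\qquad J(\Delta)=\alpha_g\|\Delta g\|_g+\alpha_l\|\Delta l\|_l+\alpha_u\|\Delta u\|_u.\tag{2}$$

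We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, $v^\pm=(\pm v)\vee0$, and $\mathbf 1$ for the vector of ones. A function $F$ is *submodular* if $F(v\vee w)+F(v\wedge w)\le F(v)+F(w)$ for all $v,w$. For set functions, $\vee$ and $\wedge$ are union and intersection. A norm is *monotone* if $|v|\le|w|$ implies $\|v\|\le\|w\|$. We call a norm *submodular* if $\|\cdot\|^r$ is submodular for some $r\ge1$.

A convex function of $v_i-v_j$ is submodular. Hence so is every norm of the form
$$\Big(\sum_j\kappa_j|v_j|^r+\sum_{i<j}\kappa_{ij}|v_i-v_j|^r\Big)^{1/r},\qquad\kappa_j,\kappa_{ij}\ge0.$$
This covers weighted $\ell_r$-norms and discrete $W^{1,r}$-norms.

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries, such as the five-point Laplacian. Its energy norm $\|v\|_A=(v^TAv)^{1/2}$ is in general not monotone. However, $(v^+)^TAv^-\le0$ for all $v$, so that
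$$\|v^+\|_A^2+\|v^-\|_A^2\le\|v\|_A^2\qquad\text{and}\qquad\|v^+\|_A^2\le v^TAv^+.\tag{3}$$
This norm is also submodular, because
$$\|v\|_A^2+\|w\|_A^2-\|v\vee w\|_A^2-\|v\wedge w\|_A^2=-2\big((v-w)^+\big)^TA(v-w)^-\ge0.$$

All statements on running time refer to rational data and the bit model. They use two published results.

* **(Q)** A convex quadratic program can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan [14]).
* **(S)** A rational-valued submodular function on a product of finite chains, given by an evaluation oracle, can be minimized in time polynomial in the total length of the chains and the encoding length of its values (Grötschel, Lovász and Schrijver [9, Chapter 10]; see Bach [4] for the reduction to set functions).

### 2.2 Solving the backward error problem on two chains

Let $I_\pm=\{j\mid\pm g_j>0\}$ and $n_\pm=|I_\pm|$. For $S\subseteq I_+$ and $T\subseteq I_-$, choose
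$$v(S)\in\arg\min\{\|v\|_l\mid v\le p,\ v_S=p_S\},\qquad w(T)\in\arg\min\{\|w\|_u\mid w\le q,\ w_T=q_T\}.$$
Put $\Delta(S,T)=(h,v(S),-w(T))$, where $h_j=0$ for $j\in S\cup T$ and $h_j=-g_j$ otherwise. We first observe that finitely many candidates suffice as soon as the gradient norm is monotone.

**Lemma 2.1** *If $\|\cdot\|_g$ is monotone, then some $\Delta(S,T)$ solves (2), whatever the other two norms.*

**Proof.** The vector $g+h$ is positive only on $S$ and negative only on $T$, so $\Delta(S,T)\in\mathcal D$. Given any $\Delta\in\mathcal D$, take $S=\{j\in I_+\mid\Delta l_j=p_j\}$ and $T=\{j\in I_-\mid-\Delta u_j=q_j\}$. By (1), $|\Delta g_j|\ge|g_j|$ for $j\notin S\cup T$, so $\|\Delta g\|_g\ge\|h\|_g$. Moreover, $\Delta l$ and $-\Delta u$ are feasible in the problems defining $v(S)$ and $w(T)$. Thus $J(\Delta(S,T))\le J(\Delta)$. □

If all three norms are monotone, one may take $v(S)_j=-p_j^-$ outside $S$, and similarly for $w(T)$. This gives back the reduction of [8]. We now show that most of the candidates can be discarded.

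**Theorem 2.2** *Suppose that $\|h\|_g=(\sum_j\omega_j|h_j|^s)^{1/s}$, with $\omega>0$ and $1\le s<\infty$, and that $\|\cdot\|_l$ and $\|\cdot\|_u$ are submodular. Then there are chains $\mathcal S$ and $\mathcal T$ of nested subsets of $I_+$ and $I_-$ such that*
$$\mathcal Q=\{\Delta(S,T)\mid S\in\mathcal S,\ T\in\mathcal T\}$$
*contains a solution of (2) for every choice of $\alpha_g,\alpha_l,\alpha_u$. In particular,*
$$|\mathcal Q|\le(n_++1)(n_-+1)\le(n/2+1)^2.\tag{4}$$
*If $s=2$ and $\|\cdot\|_l$, $\|\cdot\|_u$ are energy norms of Stieltjes matrices, then $\mathcal Q$ can be computed in polynomial time.*

**Proof.** Let $\|\cdot\|_l^r$ be submodular, and define
$$C(S)=\|v(S)\|_l^r,\qquad B(S)=\sum_{j\in I_+\setminus S}\omega_j|g_j|^s.$$
The vectors $v(S)\vee v(S')$ and $v(S)\wedge v(S')$ are feasible for $S\cup S'$ and $S\cap S'$, respectively. Hence $C$ is submodular, and so is $H_\lambda=C+\lambda B$ for $\lambda>0$. The minimizers of $H_\lambda$ are therefore closed under union. Let $S_\lambda$ be the largest one.

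These sets are nested, by the argument of [17]. Indeed, for $\lambda<\mu$, submodularity and the fact that $B$ is decreasing give
$$H_\mu(S_\lambda\cup S_\mu)-H_\mu(S_\mu)\le H_\mu(S_\lambda)-H_\mu(S_\lambda\cap S_\mu)\le H_\lambda(S_\lambda)-H_\lambda(S_\lambda\cap S_\mu)\le0,$$
so that $S_\lambda\subseteq S_\mu$. Let $\mathcal S=\{S_\lambda\mid\lambda>0\}$, and define $\mathcal T$ symmetrically. This gives (4).

Consider the polyhedron
$$\mathcal K=\operatorname{conv}\{(C(S),B(S))\mid S\subseteq I_+\}+\mathbb R^2_+.$$
Each vertex of $\mathcal K$ is the unique minimizer on $\mathcal K$ of a linear function with positive coefficients, and is thus the image of some $S_\lambda$. For fixed $T$,
$$J(\Delta(S,T))=\alpha_lC(S)^{1/r}+\alpha_g(B(S)+b)^{1/s}+b',$$
where $b,b'\ge0$ do not depend on $S$. This is a concave nondecreasing function of $(C,B)$, so its minimum on $\mathcal K$ is attained at a vertex. In the optimal pair given by Lemma 2.1, we may therefore replace $S$ by a member of $\mathcal S$, and then $T$ by a member of $\mathcal T$.

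In the Stieltjes case with $s=2$, $C$ is evaluated by (Q). The set $S_\lambda$ is then found by (S), forcing each index in turn into the set. Each $S_\lambda$ minimizes $B$ among the minimizers of $H_\lambda$, so the members of $\mathcal S$ correspond one-to-one to the vertices of $\mathcal K$. The two extreme members are the largest minimizer of $C$ and $I_+$. Given members $S\subsetneq S'$, choose $\lambda$ such that $H_\lambda(S)=H_\lambda(S')$. Then $S_\lambda=S'$ if $S$ and $S'$ are consecutive, and $S_\lambda$ lies strictly between them otherwise. Thus $O(n)$ values of $\lambda$ produce $\mathcal S$, and the same holds for $\mathcal T$. □

The last search is that of Eisner and Severance [7]. Optimizing a function of two criteria along a parametric path is also a known device (see Hassin and Tamir [11]).

The first bound in (4) is sharp for sets that do not depend on the weights. Take $\ell_1$-norms and $p,q>0$, with distinct ratios $p_j/g_j$ on $I_+$ and distinct ratios $q_j/|g_j|$ on $I_-$. For generic weights, the unique solution has $S=\{j\in I_+\mid\alpha_lp_j<\alpha_gg_j\}$, and similarly for $T$. All $(n_++1)(n_-+1)$ possibilities occur as the weights vary.

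For $\ell_s$-norms, the chains are obtained by sorting. We state the Euclidean case.

**Corollary 2.3** *If the three norms are Euclidean, then $\chi$ is the minimum of*
$$\alpha_g\Big(\sum_{j\notin S\cup T}g_j^2\Big)^{1/2}+\alpha_l\Big(\|p^-\|_2^2+\sum_{j\in S}(p_j^+)^2\Big)^{1/2}+\alpha_u\Big(\|q^-\|_2^2+\sum_{j\in T}(q_j^+)^2\Big)^{1/2}$$
*over the sets $S=\{j\in I_+\mid p_j^+\le\lambda g_j\}$ and $T=\{j\in I_-\mid q_j^+\le\mu|g_j|\}$, with $\lambda,\mu>0$. It can be evaluated with $O(n^2)$ arithmetic operations, comparisons and square roots.*

**Proof.** Here $C(S)=\|p^-\|_2^2+\sum_{j\in S}(p_j^+)^2$, so $H_\lambda$ is minimized index by index. It remains to sort the ratios and form partial sums. □

## 3 A criticality measure for the dual energy norm

In this section and the next, we choose
$$\|\cdot\|_l=\|\cdot\|_u=\|\cdot\|_A=:\|\cdot\|,\qquad\|\cdot\|_g=\|\cdot\|_{A^{-1}}=:\|\cdot\|_*.\tag{5}$$
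The matrix $A$ is Stieltjes unless stated otherwise. None of the three norms need now be monotone.

The results of [8] suggest using the projected gradient step $s$ in the metric of $A$, which minimizes $g^Ts+\frac12\|s\|^2$ subject to $l\le\tilde x+s\le u$. Since $(As,-s,-s)\in\mathcal D$, we have $\chi\le3\|s\|$ for unit weights. But there is no converse inequality. For $0<t\le1$, take
$$A=\begin{pmatrix}1+t&-1\\-1&1+t\end{pmatrix},\qquad p=q=\mathbf 1,\qquad g=(3,-3).$$
Then $s=(-1,1)$ and $\|s\|\ge2$, whereas $(0,\mathbf 1,-\mathbf 1)\in\mathcal D$ gives $\chi\le2\sqrt{2t}$. The two bounds must be allowed to move independently, and our first lemma shows that they can be treated separately.

**Lemma 3.1** *Let $(h_1,v_1)\in\mathcal R(g,p)$ and $(h_2,v_2)\in\mathcal R(-g,q)$. One convex quadratic program yields $\Delta g$ such that $(\Delta g,v_1,-v_2)\in\mathcal D$ and $\|\Delta g\|_*^2\le\|h_1\|_*^2+\|h_2\|_*^2$.*

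**Proof.** Let $L$ and $U$ be the sets of indices at which $v_1=p$ and $v_2=q$, respectively. Let $y$ minimize $\|y\|^2-2g^Ty$ on the cone $\{y_L\le0,\ y_U\ge0\}$, and put $\Delta g=-Ay$. The optimality conditions give $g+\Delta g\le0$ outside $L$ and $g+\Delta g\ge0$ outside $U$, which is (1). They also give $\|y\|^2=g^Ty$. Since $y^+$ vanishes on $L$ and $y^-$ vanishes on $U$,
$$\|y\|^2=g^Ty^+-g^Ty^-\le-h_1^Ty^+-h_2^Ty^-\le(\|h_1\|_*^2+\|h_2\|_*^2)^{1/2}\|y\|,$$
where the last step uses (3). Finally, $\|\Delta g\|_*=\|y\|$. □

We now look for a small element of $\mathcal R(g,d)$, for arbitrary $g$ and $d$. The inverse of a Stieltjes matrix is entrywise nonnegative, so $e=A^{-1}\mathbf 1$ is positive. With $\hat v_j=v_j/e_j$ and $\kappa_{ij}=|A_{ij}|e_ie_j$, we have
$$\|v\|^2=\sum_je_j\hat v_j^2+\sum_{i<j}\kappa_{ij}(\hat v_i-\hat v_j)^2.\tag{6}$$

The next lemma is the key step. It turns any guess $c$ for the perturbation of the bound into an element of $\mathcal R(g,d)$. If the gradient perturbation so obtained is large, then every small element of $\mathcal R(g,d)$ must exceed $c$ at most indices, counted with computable weights. The proof is a truncation argument of the kind used for obstacle problems (see Kinderlehrer and Stampacchia [13]).

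**Lemma 3.2** *Given $c\le d$, define*
$$\psi=\arg\min_{c\le v\le d}\|v\|^2,\qquad y=\arg\min_{0\le z\le d-\psi}\big(\|z\|^2-2g^Tz\big),$$
$$m_j=e_j\hat y_j^2+\tfrac12\sum_{i\ne j}\kappa_{ij}(\hat y_i-\hat y_j)^2.$$
*Then $(-Ay,\psi+y)\in\mathcal R(g,d)$, $\sum_jm_j=\|y\|^2$, and*
$$\sum_{j:\,v_j\le c_j}m_j\le\|h\|_*^2+\|v\|^2\qquad\text{for all }(h,v)\in\mathcal R(g,d).\tag{7}$$

**Proof.** The optimality conditions for $y$ are
$$(Ay)_j\ge g_j\ \text{ if }\ \psi_j+y_j<d_j,\qquad(Ay)_j\le g_j\ \text{ if }\ y_j>0.\tag{8}$$
The first two claims follow from (8) and (6). For the third, fix $(h,v)\in\mathcal R(g,d)$ and put
$$Z=\{j\mid v_j\le c_j\},\qquad\varphi=(v-\psi)^+,\qquad t=y\wedge\varphi,\qquad y'=y-t\ge0.$$

We first bound $\varphi$. The vector $\psi+\varphi=\psi\vee v$ lies between $c$ and $d$, so the optimality of $\psi$ gives $\psi^TA\varphi\ge0$. By (3), $\|\varphi\|^2\le(v-\psi)^TA\varphi\le v^TA\varphi$. Hence
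$$\|\varphi\|\le\|v\|.\tag{9}$$

Next, if $y'_j>0$, then $y_j>0$ and $v_j\le\psi_j+\varphi_j<\psi_j+y_j\le d_j$. It follows that $(Ay)_j\le g_j\le-h_j$ for such $j$. Therefore
$$\|y\|^2-\|t\|^2=2y^TAy'-\|y'\|^2\le-2h^Ty'-\|y'\|^2\le\|h\|_*^2.\tag{10}$$

Finally, we bound the terms of (6) for $t$, noting that $\hat t=\hat y\wedge\hat\varphi\ge0$ and that $\varphi$ vanishes on $Z$.

* We have $\hat t_j=0$ for $j\in Z$, and $\hat t_j^2\le\hat y_j^2$ otherwise.
* If $j\in Z$, then $|\hat t_i-\hat t_j|=\hat t_i\le\hat\varphi_i=|\hat\varphi_i-\hat\varphi_j|$ for every $i$.
* If $i,j\notin Z$, then $|\hat t_i-\hat t_j|\le\max\{|\hat y_i-\hat y_j|,|\hat\varphi_i-\hat\varphi_j|\}$.

No term of $\|y\|^2$ involving an index of $Z$ appears in these bounds, and those terms add up to at least $\sum_{j\in Z}m_j$. Thus
$$\|t\|^2\le\|\varphi\|^2+\|y\|^2-\sum_{j\in Z}m_j.$$
Together with (9) and (10), this gives (7). □

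The left-hand side of (7) is a sum of functions of the individual $v_j$. It can therefore be added to $\|v\|^2$ as a penalty without destroying submodularity. The following procedure either accepts its current guess or adds such a penalty, in the spirit of the round-or-cut method of Carr, Fleischer, Leung and Phillips [5].

**Algorithm 3.1** The data are $g$, $d$, $\tau>0$, $\eta>0$ and $\theta\in(0,1)$. Set $\delta=\theta^2\tau^2/n$, $F_0(v)=\|v\|^2$, and $\Gamma_j=\{d_j-i\eta\mid i=0,1,\dots\}$. For $k=0,\dots,\lfloor3n/\theta^2\rfloor$, do the following.

1. Let $V_k=\min_{v\le d}F_k(v)$ and $\mathcal N_k=\{v\le d\mid F_k(v)\le V_k+\delta\}$. For each $j$, let $c_j$ be the largest element of $\Gamma_j$ such that $v_j\ge c_j$ for some $v\in\mathcal N_k$.
2. Compute $\psi$, $y$ and $m$ from $c$ as in Lemma 3.2. If $\|y\|^2\le\frac32\tau^2$, return $(-Ay,\psi+y)$.
3. Otherwise, set
$$F_{k+1}(v)=F_k(v)+\frac{\delta}{\|y\|^2}\sum_{j:\,v_j<c_j+\eta}m_j.$$

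Nothing is returned if the loop is exhausted. The minima $V_k$ exist because each $F_k$ is coercive and lower semicontinuous.

**Lemma 3.3** *Algorithm 3.1 runs in time polynomial in $1/\theta$ and the encoding length of $A$ and its data. Suppose that some $(\bar h,\bar v)\in\mathcal R(g,d)$ satisfies $\bar v_j\in\Gamma_j$ for all $j$ and $\|\bar h\|_*^2+\|\bar v\|^2\le\tau^2$. Then the algorithm returns $(h,v)\in\mathcal R(g,d)$ with*
$$\|h\|_*\le\sqrt{3/2}\,\tau,\qquad\|v\|\le\sqrt3\,\|\bar v\|+(\sqrt{3/2}+\theta)\tau.\tag{11}$$

**Proof.** Suppose that Step 3 is executed at iteration $k$. By maximality of $c_j$, every $v\in\mathcal N_k$ satisfies $v_j<c_j+\eta$ for all $j$, so $F_{k+1}(v)=F_k(v)+\delta$. Every other $v\le d$ has $F_{k+1}(v)\ge F_k(v)>V_k+\delta$. Hence $V_{k+1}\ge V_k+\delta$.

On the other hand, $\bar v_j<c_j+\eta$ implies $\bar v_j\le c_j$, since both numbers belong to $\Gamma_j$. By (7) and $\|y\|^2>\frac32\tau^2$, Step 3 raises the value at $\bar v$ by at most $\frac23\delta$. Whenever $F_k$ is defined, we thus have
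$$k\delta\le V_k\le\|\bar v\|^2+\tfrac23k\delta,$$
and consequently $k\delta\le V_k\le3\|\bar v\|^2$. In particular $k\le3n/\theta^2$, so the loop is not exhausted.

Consider the iteration $k$ at which the algorithm returns. The function $F_k$ is submodular, so for $v\le d$ and $v'\in\mathcal N_k$,
$$F_k(v\vee v')\le F_k(v)+F_k(v')-V_k\le F_k(v)+\delta.$$
For each $j$, choose an element of $\mathcal N_k$ whose $j$-th component is at least $c_j$. Let $w$ be the componentwise maximum of these $n$ vectors. Then $c\le w\le d$, and
$$\|\psi\|^2\le\|w\|^2\le F_k(w)\le V_k+n\delta\le3\|\bar v\|^2+\theta^2\tau^2.$$
This and the test in Step 2 prove (11).

We turn to the running time, for which $(\bar h,\bar v)$ is not needed. Write $F_k(v)=\|v\|^2+\sum_j\pi_j(v_j)$. Each $\pi_j$ is a nonincreasing right-continuous step function with at most $k$ jumps. Let $T_j$ consist of $-\infty$ and the jump points not exceeding $d_j$. Then
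$$V_k=\min_{t\in T_1\times\dots\times T_n}\Big[\min_{t\le v\le d}\|v\|^2+\sum_j\pi_j(t_j)\Big],\tag{12}$$
because $\pi_j(v_j)\le\pi_j(t_j)$ when $t_j\le v_j$, with equality for the largest such $t_j\in T_j$. The bracket is submodular in $t$: if $v,v'$ are feasible for $t,t'$, then $v\vee v'$ and $v\wedge v'$ are feasible for $t\vee t'$ and $t\wedge t'$. So (Q) and (S) solve (12).

An extra constraint $v_j\ge a$, with $a\le d_j$, is handled by inserting $a$ in $T_j$ and deleting the smaller elements. Hence $c_j$ can be found by bisection on $\Gamma_j$. This takes polynomially many steps, since $\|v\|^2\le\|d\|^2+(k+1)\delta$ on $\mathcal N_k$. The same bound shows that $c$ has polynomial encoding length. As $\psi$, $y$ and $m$ depend only on $c$ and the data, encoding lengths remain polynomial throughout. □

We can now prove the main result of this section.

**Theorem 3.4** *Let $A$ be a Stieltjes matrix, let the norms be given by (5), and let $\epsilon\in(0,1)$. For any $\tilde x$ and any positive weights, one can compute $\Delta\in\mathcal D$ such that*
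$$\chi\le J(\Delta)\le(\sqrt3+\sqrt6+\epsilon)\,\chi,$$
*in time polynomial in the encoding length of the rational data and in $1/\epsilon$.*

**Proof.** Let $K=n+\operatorname{tr}A+\operatorname{tr}A^{-1}$. Both $\|\cdot\|$ and $\|\cdot\|_*$ lie between $K^{-1}\|\cdot\|_1$ and $K\|\cdot\|_1$. Let $\chi^1$ be the value of (2) for three $\ell_1$-norms and the same weights. That problem separates by index and has a closed-form solution [8, Corollary 3.3]. If $\chi^1=0$, return $\Delta=0$. Otherwise, $\chi_0=\chi^1/K$ satisfies $0<\chi_0\le\chi\le K^2\chi_0$.

Put $\theta=\epsilon/26$ and $\eta=\theta\chi_0/(nK)$. Run Algorithm 3.1 on the two pairs of data
$$(\alpha_gg,\ \alpha_lp)\qquad\text{and}\qquad(-\alpha_gg,\ \alpha_uq),$$
for each $\tau=\theta\chi_0(1+\theta)^i$, $i=0,1,\dots$, up to the first value exceeding $2K^2\chi_0$. Any outputs $(h_1,v_1)$ and $(h_2,v_2)$ for the two pairs satisfy
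$$(h_1/\alpha_g,\,v_1/\alpha_l)\in\mathcal R(g,p),\qquad(h_2/\alpha_g,\,v_2/\alpha_u)\in\mathcal R(-g,q).$$
Lemma 3.1 combines them into some $\Delta\in\mathcal D$ with
$$J(\Delta)\le(\|h_1\|_*^2+\|h_2\|_*^2)^{1/2}+\|v_1\|+\|v_2\|.\tag{13}$$
Form all these combinations, and return one whose cost is within $\theta\chi_0$ of the smallest. The total time is polynomial.

It remains to exhibit a good combination. Let $\Delta^*$ solve (2), and put
$$\gamma=\alpha_g\|\Delta g^*\|_*,\quad a_1=\alpha_l\|\Delta l^*\|,\quad a_2=\alpha_u\|\Delta u^*\|,\quad\rho_i=(\gamma^2+a_i^2)^{1/2},$$
so that $\chi=\gamma+a_1+a_2$. By (1), $(\alpha_g\Delta g^*,\alpha_l\Delta l^*)$ and $(-\alpha_g\Delta g^*,-\alpha_u\Delta u^*)$ belong to the sets $\mathcal R$ for the two pairs of data. Round their second components down to the grids $\Gamma_j$. This preserves membership in $\mathcal R$, because the indices with $v_j=d_j$ are unchanged. It increases each norm by at most $Kn\eta=\theta\chi_0$.

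Lemma 3.3 therefore applies to the $i$-th pair with the smallest listed value $\tau_i\ge\rho_i+\theta\chi_0$. This value satisfies
$$\tau_i\le(1+\theta)(\rho_i+\theta\chi_0)\le\rho_i+3\theta\chi\le4\chi.$$
Substituting (11) into (13), we obtain
$$\begin{aligned}
J(\Delta)&\le\sqrt{3/2}\,\Big[(\rho_1^2+\rho_2^2)^{1/2}+\rho_1+\rho_2\Big]+\sqrt3\,(a_1+a_2)+25\theta\chi\\
&\le\sqrt{3/2}\,\Big[(2+\sqrt2)\gamma+2(a_1+a_2)\Big]+\sqrt3\,(a_1+a_2)+25\theta\chi\\
&=(\sqrt3+\sqrt6+25\theta)\,\chi.
\end{aligned}$$
The final selection adds at most $\theta\chi$. □

For $\epsilon=0.01$, the factor is below $4.2$. Consider the rule that stops when $J(\Delta)$ is at most a given tolerance. It never accepts a point whose backward error exceeds the tolerance, and it accepts every point whose backward error is at most the tolerance divided by $4.2$.

The result extends to matrices that are spectrally close to a Stieltjes matrix.

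**Corollary 3.5** *Let $A$ in (5) be symmetric positive definite. Suppose that a Stieltjes matrix $A_0$ and numbers $0<a\le b$ are given with $a\|\cdot\|_{A_0}\le\|\cdot\|_A\le b\|\cdot\|_{A_0}$. Then Theorem 3.4 holds with its factor multiplied by $b/a$.*

**Proof.** Let $J_0$ be the cost defined by $A_0$ and the weights $(\alpha_g/b,\,a\alpha_l,\,a\alpha_u)$. Then $J_0\le J\le(b/a)J_0$, and Theorem 3.4 applies to $J_0$. □

Consider, for instance, linear finite elements for the Dirichlet Laplacian on shape-regular simplicial meshes. The energy on each element is equivalent to a multiple of the sum of the squared differences of its nodal values. Assembling these sums gives a Stieltjes matrix $A_0$ for which $b/a$ does not depend on the mesh size.

## 4 A complexity analysis

Theorem 3.4 gives an approximation rather than the exact value, and it makes an assumption on $A$. Neither feature can simply be removed, unless P = NP. By approximating $\chi$ within a factor $C$, we mean computing a number in $[\chi,C\chi]$. Both results below concern the norms (5), unit weights and a feasible $\tilde x$. Their proofs are in the appendix.

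**Theorem 4.1** *There is $\zeta>0$ such that approximating $\chi$ within the factor $1+\zeta$ is NP-hard, even for Stieltjes matrices with at most four nonzero entries per row and condition number at most 64.*

**Theorem 4.2** *For general symmetric positive definite $A$ and any fixed positive integer $k$, approximating $\chi$ within the factor $2^{n^k}$ is NP-hard.*

With the bounds measured in $\|\cdot\|_A$, we arrive at the following picture.

| Matrix $A$ | Gradient norm | Achievable in polynomial time | NP-hard |
|---|---|---|---|
| Stieltjes | weighted $\ell_2$ | at most $(n/2+1)^2$ candidates, one of them optimal | – |
| Stieltjes | dual energy norm | factor $4.2$ | factor $1+\zeta$ |
| positive definite | dual energy norm | factor $4.2\,b/a$ (Corollary 3.5) | factor $2^{n^k}$ |

## 5 Conclusion

For weighted $\ell_s$ gradient norms and submodular norms on the bounds, we have replaced the exponential set of [8] by a set of quadratic size. For a Stieltjes energy norm paired with its dual, we have shown that the backward error can be approximated in polynomial time within an absolute constant, but not arbitrarily well unless P = NP.

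Corollary 2.3 is simple enough to be evaluated inside an optimization code. Algorithm 3.1, although polynomial, solves many quadratic programs, and we make no claim about its practical efficiency. Two questions remain open: whether a few obstacle problems suffice for a constant factor, and where the best achievable factor lies between $1+\zeta$ and $\sqrt3+\sqrt6$.

## A Proofs of Theorems 4.1 and 4.2

In both proofs we specify $g$ and $p,q\ge0$, and take $\tilde x=0$, $l=-p$, $u=q$ and $f(x)=g^Tx$.

**Proof of Theorem 4.1.** For some $\epsilon_0>0$, it is NP-hard to approximate the independence number $\iota(H)$ of a graph $H$ of maximum degree three within the factor $1+\epsilon_0$ (see [1, 6]). Let $H$ have vertex set $V$, with $|V|=N$, and adjacency matrix $W$. Since $\iota(H)\ge N/4$, it is enough to estimate $\iota(H)$ to within a sufficiently small constant multiple of $N$.

Add edges with a single endpoint until every vertex has degree three. Let $G$ be the resulting $N\times M$ incidence matrix. Then $M\le3N$ and $GG^T=3I+W$. Index the variables by the vertices, the edges and two further indices $a$ and $b$. For an integer $\beta\ge4\sqrt N$, set
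$$A=\begin{pmatrix}7I&-G\\-G^T&I\end{pmatrix}\oplus I_2,$$
$$g=(7\cdot\mathbf 1,\,-2\cdot\mathbf 1,\,9\beta,\,\beta),\qquad p=(\tfrac15\mathbf 1,\,0,\,\beta,\,9\beta),\qquad q=9\beta\mathbf 1.$$
As $\|G\|_2^2\le6$, the eigenvalues of $A$ lie in $[4-\sqrt{15},4+\sqrt{15}]\subset[1/8,8]$. Thus $A$ has the stated properties.

Let $Q=4I-W$. For $F\subseteq V$, define $\xi$ by $\xi_F=Q_{FF}^{-1}\mathbf 1$ and $\xi=0$ elsewhere. Put $r(F)=\mathbf 1^T\xi$, and let $\nu(F)$ be the number of edges of $H$ inside $F$. The expansion $Q_{FF}^{-1}=\sum_{i\ge0}4^{-i-1}W_{FF}^i$ gives $0\le\xi\le\mathbf 1$ and
$$r(F)\ge|F|/4+\nu(F)/8,\quad\text{with equality if }\nu(F)=0.\tag{14}$$
We claim that
$$\chi=\min_{F\subseteq V}\Big[\sqrt{\beta^2+4M+r(F)}+\sqrt{\beta^2+\tfrac7{25}(N-|F|)}\Big].\tag{15}$$

Given $F$, let $y=(\xi,\,G^T\xi-2\cdot\mathbf 1,\,0,\,\beta)$. Direct computation gives
$$g-Ay=(\mathbf 1-Q\xi,\,0,\,9\beta,\,0),\qquad g^Ty=\|y\|^2=\beta^2+4M+r(F).$$
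The vector $\mathbf 1-Q\xi$ is nonnegative and vanishes on $F$. Take $\Delta g=-Ay$ and $\Delta u=0$, and let $\Delta l$ equal $p$ on $(V\setminus F)\cup\{a\}$ and zero elsewhere. This perturbation belongs to $\mathcal D$, and its cost is the bracket in (15). The choice $F=\emptyset$ shows that $\chi\le3\beta$.

Conversely, let $\Delta$ be optimal and put $z=g+\Delta g$. The entries of $\Delta l$ and $\Delta u$ have modulus at most $3\sqrt8\,\beta<9\beta$. By (1), $z\ge0$ and $z_b=0$. Also $|\Delta g_a|\le3\beta$, so $z_a>0$ and $\Delta l_a=\beta$. Let $F=\{j\in V\mid\Delta l_j<1/5\}$, so that $z_F=0$. The vector $y$ associated with $F$ is nonpositive outside $F\cup\{b\}$, whence $z^Ty\le0$. Therefore $-\Delta g^Ty\ge g^Ty=\|y\|^2$, and $\|\Delta g\|_*\ge\|y\|$. Since $\Delta l^+$ vanishes at the edge indices, (3) gives
$$\|\Delta l\|^2\ge\|\Delta l^+\|^2\ge\beta^2+\tfrac7{25}(N-|F|).$$
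This proves (15).

Every $F$ contains an independent set of size at least $|F|-\nu(F)$. With (14), this yields
$$X:=\min_F\Big[4M+r(F)+\tfrac7{25}(N-|F|)\Big]=4M+\tfrac7{25}N-\tfrac3{100}\iota(H).$$
For $t\ge0$, we have $t-t^2/(4\beta^2)\le2\beta(\sqrt{\beta^2+t}-\beta)\le t$. The two values of $t$ occurring in (15) are at most $13N$ and $N$. Hence
$$|2\beta(\chi-2\beta)-X|\le43N^2/\beta^2.$$
Take $\beta=\lceil C\sqrt N\rceil$ for an integer constant $C\ge4$. A number in $[\chi,(1+\zeta)\chi]$ then determines $X$ to within $(43/C^2+24\zeta C^2)N$. Choosing first $C$ large and then $\zeta$ small determines $\iota(H)$ to the required accuracy. □

**Proof of Theorem 4.2.** Given positive integers $a_1,\dots,a_N$, it is NP-hard to decide whether $a^T\sigma=0$ for some $\sigma\in\{-1,1\}^N$ (Karp [12]). Let $n=3N$, split vectors as $v=(v',v'',v''')$, and for $0<t\le1$ define a positive definite $A$ by
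$$\|v\|_A^2=t^2\big(\|v'\|_2^2+\|v''\|_2^2\big)+\|v'+v''\|_2^2+(a^Tv')^2+\big\|v'''-(v'-v'')/t\big\|_2^2.$$
Set $g=(\mathbf 1,\mathbf 1,-\mathbf 1)$, $p=(\mathbf 1,\mathbf 1,\frac2t\mathbf 1)$ and $q=0$.

Suppose first that $a^T\sigma=0$. Then
$$\Delta g=(\sigma,-\sigma,-t\sigma),\qquad\Delta l=(\sigma,-\sigma,2\sigma/t),\qquad\Delta u=0$$
satisfy (1), and $\|\Delta l\|=t\sqrt{2N}$. Moreover, $\Delta g^Tv=-t\sigma^T\big(v'''-(v'-v'')/t\big)$ for all $v$, so $\|\Delta g\|_*\le t\sqrt N$. Hence $\chi\le3t\sqrt N$.

Suppose now that no such $\sigma$ exists. Put $R=2+\|a\|_2^2$ and let $\Delta\in\mathcal D$. We distinguish two cases.

If $\Delta l'_i<1$ and $\Delta l''_i<1$ for some $i$, then $\Delta g'_i\le-1$ and $\Delta g''_i\le-1$. The vector with $v'_i=v''_i=1$ and all other entries zero has squared norm $2t^2+4+a_i^2\le4R$. Testing $\Delta g$ against it gives $\|\Delta g\|_*\ge R^{-1/2}$.

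Otherwise, set $\sigma_i=1$ if $\Delta l'_i=1$, and $\sigma_i=-1$ if not, in which case $\Delta l''_i=1$. Then $|\Delta l'_i-\sigma_i|\le|\Delta l'_i+\Delta l''_i|$ for all $i$, and
$$1\le|a^T\sigma|\le|a^T\Delta l'|+\|a\|_2\|\Delta l'+\Delta l''\|_2\le R^{1/2}\|\Delta l\|.$$

In both cases $J(\Delta)\ge1/R$, so $\chi\ge1/R$. The number $t=2^{-n^k}/(4NR)$ has polynomial encoding length and satisfies $2^{n^k}\cdot3t\sqrt N<1/R$. An approximation of $\chi$ within the factor $2^{n^k}$ therefore decides whether $\sigma$ exists. □
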